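# First-Extinction Law for Self-Trained Reversible Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain that is repeatedly refitted to $N$ steps of its own output can lose states. We determine when the first loss occurs, in the limit of large $N$, for every irreducible reversible chain with at least three states that is refitted by symmetrized transition counts. Up to universal constants, it takes $N/t_{\rm cov}$ generations, where $t_{\rm cov}$ is the cover time of the original chain. If hitting times are negligible compared with $t_{\rm cov}$, the constant is asymptotically between 2 and 3, and both values occur. The star, which reproduces Wright–Fisher resampling, gives 2. The two-dimensional torus and the binary tree give 3. For the unconstrained maximum-likelihood learner we prove the same results on trees. For that learner we also prove the lower bounds for every irreducible source, in terms of its symmetrization. In particular, predictions of collapse onset based on the stationary distribution can be wrong by an unbounded factor.

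---

A model trained on a finite sample of its own output inherits the sampling error, and repeated training removes states from its support. The generation at which this first happens marks the onset of model collapse [1,4]. For independent samples the dynamics is the Wright–Fisher process, whose loss of alleles is well understood [2,3]. Benati, Londei, Lanzieri and Loreto [1] approximated it by independent square-root diffusions. For $N$ samples per generation and initial probabilities $p_1,\dots,p_M$, they obtained

$$\mathbb P(\tau>t)=\prod_{i=1}^M\bigl(1-e^{-2Np_i/t}\bigr).\tag{1}$$

They then retrained a neural predictor of a 30-state Markov chain on its own sequences. Its collapse time agreed with Eq. (1) when $p$ was taken to be the stationary distribution.

That experiment raises the question of which law holds for sequential data. Earlier work gives collapse rates for discrete and Gaussian distributions [5], martingale properties for exponential families [6], Wright–Fisher descriptions of $n$-gram drift [7], and a spectral account of retraining at low temperature [8]. To our knowledge, none of it determines the first-extinction time of a self-trained Markov chain. The difficulty is that the state frequencies do not evolve autonomously. Their noise depends on the Green function of the current chain, which changes with every generation.

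Our starting point is that Eq. (1) can be written $\tau=2N/\mathcal T$, where $\mathcal T$ is the time that a rate-one Poisson stream of samples needs to show every state. The counterpart of $\mathcal T$ for a Markov chain is the cover time. We prove that for reversible chains it gives the right order, and that the factor 2 must be replaced by the interval $[2,3]$.

Let $P$ be an irreducible reversible chain on a set $V$ of $M\ge3$ states, with stationary distribution $p$. It is encoded by the symmetric probability measure $Q_0(x,y)=p(x)P(x,y)$. Given $Q_k$, draw a stationary trajectory $X_0,\dots,X_N$, let $n(x,y)$ count its steps from $x$ to $y$, and set

$$Q_{k+1}(x,y)=\frac{n(x,y)+n(y,x)}{2N}.\tag{2}$$

The first-extinction time $\tau$ is the first $k$ for which $Q_k$ gives some state probability zero. Let $t_{\rm hit}$ be the largest expected hitting time of $P$. Let $t_{\rm cov}$ be its expected time to visit all states, from the worst starting point.

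**Theorem 1.** *There are universal constants $c,C>0$ such that, for every such chain and every $\lambda\ge1$,*

$$\limsup_{N\to\infty}\mathbb P\Bigl(\tau\le\frac{N}{\lambda t_{\rm cov}}\Bigr)\le Ce^{-c\lambda},\qquad \limsup_{N\to\infty}\mathbb P\Bigl(\tau>\frac{\lambda N}{t_{\rm cov}}\Bigr)\le\frac{C}{\sqrt\lambda}.$$

The next theorem concerns sequences of chains. Limits are taken first as $N\to\infty$ and then along the sequence. We write $Q_{\min}$ for the smallest positive value of $Q_0(x,y)$ with $x\neq y$.

**Theorem 2.** *Suppose that $t_{\rm hit}/t_{\rm cov}\to0$.*

*(i) For every $\varepsilon>0$, with probability tending to one,*

$$\boxed{(2-\varepsilon)\frac{N}{t_{\rm cov}}\le\tau\le(3+\varepsilon)\frac{N}{t_{\rm cov}}}\tag{3}$$

*(ii) For simple random walk on a growing star, $\tau t_{\rm cov}/N\to2$ in probability.*

*(iii) If also $t_{\rm hit}\log M=O(t_{\rm cov})$ and $t_{\rm hit}Q_{\min}\to\infty$, then $\tau t_{\rm cov}/N\to3$ in probability.*

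The proofs follow the expected maximum $m$ of the Gaussian free field of the current chain. Ding, Lee and Peres [9] showed that $m^2$ has the order of the cover time. Zhai [10] showed that $W=2/m^2$ is asymptotic to $1/t_{\rm cov}$ under the hypothesis of Theorem 2. Our main step is an evolution law for $W$. In the time $t=k/N$, its drift $LW$ satisfies

$$\boxed{-\frac12-O\Bigl(\frac{t_{\rm hit}}{t_{\rm cov}}\Bigr)\le LW\le-\frac13+O\Bigl(\frac{t_{\rm hit}}{t_{\rm cov}}\Bigr)}\tag{4}$$

on every network, with all quantities evaluated at the current chain. The inverse cover time therefore runs down at a speed between $1/3$ and $1/2$. Complete proofs are in the Supplementary Information.

**Scaling in $M$.** On a star the walk draws independent leaves, so Theorem 2(ii) agrees with the Wright–Fisher law. On a path with $M$ vertices, $\tau$ has order $N/M^2$, whereas Eq. (1) predicts order $N/(M\log M)$.

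The binary tree and the $n\times n$ torus have $t_{\rm hit}\asymp M\log M$ and $t_{\rm cov}\asymp M\log^2M$ [12], so Theorem 2(iii) applies. For the torus, the cover time found in [11] gives

$$\tau\sim\frac{3\pi N}{4n^2\log^2n},$$

while Eq. (1) predicts $N/(n^2\log n)$.

**Model collapse without symmetrization.** An unconstrained next-state predictor that minimizes cross-entropy exactly returns $n(x,y)/\sum_z n(x,z)$. Iterate this rule, again with stationary trajectories of $N$ steps. Let $\hat\tau$ be the first generation at which it fails to give an irreducible chain on $V$.

**Theorem 3.** *(i) Let $P$ be any irreducible chain on $M\geq3$ states, with time reversal $P^*$. Compute $t_{\rm hit}$ and $t_{\rm cov}$ for $(P+P^*)/2$. Then the first estimate of Theorem 1 holds for $\hat\tau$. So does the lower bound in Eq. (3), provided $t_{\rm hit}/t_{\rm cov}\to0$.*

*(ii) For random walks on weighted trees without self-loops, Theorems 1 and 2 hold for $\hat\tau$ in full.*

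The path and the binary tree thus depart from Eq. (1) for both learners. We do not prove an upper bound on $\hat\tau$ for graphs with cycles. None can hold for all nonreversible sources, since a deterministic cycle never loses a state. We also do not quantify how large $N$ must be. Within this scope, the number of generations that a chain survives intact is of the order of the number of times one training sample covers its state space.

---

# Supplementary Information

Constants $c,C$ and those implicit in $O(\cdot)$ are universal. The exceptions are error terms in $N$, including $o_N(1)$, which may depend on everything that is held fixed as $N\to\infty$.

## S1. Analytical Derivation of the Drift Law

### A. Networks and the free field

Let $\mathcal Q$ be the set of symmetric probability measures on $V\times V$. Let $\mathcal Q^\circ$ consist of those whose support connects all of $V$. Then $\tau$ is the exit time from $\mathcal Q^\circ$, and we freeze the process at that time.

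Write $Q(a)=\sum_{x,y}Q(x,y)a(x,y)$. For functions on $V$, put

$$\nabla f(x,y)=f(y)-f(x),\qquad \bar f(x,y)=\tfrac12\bigl(f(x)+f(y)\bigr),\qquad \Delta f(x)=-\sum_yQ(x,y)\nabla f(x,y).$$

Then $\nabla(fg)=\bar f\nabla g+\bar g\nabla f$. The Dirichlet form is

$$\mathcal E(f,g)=\tfrac12Q(\nabla f\nabla g)=\sum_xf(x)\Delta g(x),\qquad \mathcal E(f)=\mathcal E(f,f).$$

Fix a state $o$, and let $\mathcal H=\{f:f(o)=0\}$ with inner product $\mathcal E$. Define $G_x=G(x,\cdot)\in\mathcal H$ by $\mathcal E(G_x,f)=f(x)$, and set

$$\phi_{uv}=G_u-G_v,\qquad R(u,v)=\mathcal E(\phi_{uv}),\qquad r=\max_{u,v}R(u,v).$$

We use the following standard facts [12].

- $R$ is the commute time, so $t_{\rm hit}\le r\le2t_{\rm hit}$.
- $0\le G(x,y)\le G(x,x)\le r$.
- Foster's identity gives $Q(R)=2(M-1)$, so $r\ge4$.
- $1/R(u,v)=\min\{\mathcal E(h):h(u)=0,\ h(v)=1\}$.

By the last fact, $1/r$ extends continuously to $\mathcal Q$ and vanishes exactly outside $\mathcal Q^\circ$. Each set $\{r\le\Lambda\}$ is therefore a compact subset of $\mathcal Q^\circ$.

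The free field $\eta$ is the standard Gaussian vector of $\mathcal H$. Put

$$Z=\max_x\eta(x),\qquad m=\mathbb EZ,\qquad W=2/m^2,$$

with $W=0$ and $r=\infty$ outside $\mathcal Q^\circ$. The functions $m$ and $W$ are smooth on the open cone of symmetric matrices $Q$ for which $\mathcal E$ is positive definite on $\mathcal H$.

Taking the maximum over only two states gives $r\le2\pi m^2$. Since $Z$ is $\sqrt r$-Lipschitz, Gaussian concentration gives $\mathbb EZ^3=m^3+O(rm)$.

Theorem 1.9 of [9], combined with the majorizing measure theorem, and Corollary 1.5 with Remark 1.4 of [10] state, in our normalization,

$$c\le t_{\rm cov}W\le C,\qquad |t_{\rm cov}W-1|\le C\sqrt{t_{\rm hit}/t_{\rm cov}}.\tag{S1}$$

### B. One generation

For symmetric $a$ define

$$\mathsf V(a)=Q(a^2)+2\sup_{h\in\mathcal H,\ \mathcal E(h)\le1}Q(a\bar h)^2=Q(a^2)+2\,\mathbb E\,Q(a\bar\eta)^2.$$

Let $\xi$ be a centered Gaussian symmetric signed measure with $\mathbb E\xi(a)^2=\mathsf V(a)$, independent of $\eta$. Put

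$$\zeta=\xi-\xi(1)Q,\qquad LF=\tfrac12\mathbb EF''[\zeta,\zeta],\qquad \Gamma F=\mathbb E\bigl(F'[\zeta]\bigr)^2.$$

Every $h$ in the supremum satisfies $|h|\le\sqrt r$. Hence $\mathsf V(1)\le3r$, and

$$\mathbb E\zeta(a)^2\le2\mathsf V(a)+6rQ(a)^2,\qquad \mathsf V(a)\le Q(a^2)+2rQ(|a|)^2.\tag{S2}$$

**Lemma S1.** *Let $K\subset\mathcal Q^\circ$ be compact, and let $F$ be bounded on $\mathcal Q$ and smooth near $K$. If $Q'$ is the update (2) of $Q\in K$, then, uniformly on $K$,*

$$\mathbb E[F(Q')-F(Q)]=\frac{LF}N+O(N^{-3/2}),\qquad \mathbb E[(F(Q')-F(Q))^2]=\frac{\Gamma F}N+O(N^{-3/2}).$$

*Proof.* Stationarity gives $\mathbb EQ'=Q$. For the higher moments we use the usual martingale approximation. Let $a$ be symmetric with $Q(a)=0$, and solve $\Delta g(x)=\sum_yQ(x,y)a(x,y)$ in $\mathcal H$. Equivalently, $\mathcal E(g,h)=Q(a\bar h)$ for all $h$.

The variables $(a+\nabla g)(X_{i-1},X_i)$ are martingale differences, bounded uniformly on $K$. Their sum is $NQ'(a)+g(X_N)-g(X_0)$. Since $Q(a\nabla g)=0$ by symmetry, each has variance $Q(a^2)+2\mathcal E(g)=\mathsf V(a)$.

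Thus $Q'$ has the covariance of $\zeta/\sqrt N$ up to $O(N^{-3/2})$, and $\mathbb E|Q'-Q|^4=O(N^{-2})$. Taylor's formula gives both claims. ∎

### C. Gaussian calculus

Write $D$ for differentiation in $\mathcal H$. Colons denote Wick ordering of a homogeneous polynomial [13]. We use the integration-by-parts rule

$$\mathbb E\bigl[\Phi\,{:}\mathcal E(f,\eta)I(\eta){:}\bigr]=\mathbb E\bigl[\partial_f\Phi\,{:}I(\eta){:}\bigr],\tag{S3}$$

with derivatives taken as distributions. It removes the factor $\mathcal E(f,\eta)$ at the cost of a derivative in direction $f$. The factor $\Delta\eta(x)$, for $x\ne o$, has direction $\mathbf 1_x$. The factor $\nabla\eta(x,y)$ has direction $\phi_{yx}$.

A perturbation $\xi$ defines a symmetric operator $B$ on $\mathcal H$ by $\mathcal E(Bf,g)=\frac12\xi(\nabla f\nabla g)$. The field of $Q+\epsilon\xi$ has covariance $(\mathrm{Id}+\epsilon B)^{-1}$. For convex $\Phi$ of polynomial growth, differentiation at $\epsilon=0$ gives

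$$(\mathbb E\Phi)'=-\tfrac12\operatorname{tr}(B\,\mathbb ED^2\Phi),\tag{S4}$$

$$(\mathbb E\Phi)''=\operatorname{tr}(B^2\,\mathbb ED^2\Phi)+\tfrac14\mathbb E\bigl[\Phi\,{:}\mathcal E(B\eta,\eta)^2{:}\bigr].\tag{S5}$$

Removing one factor from each copy of $\mathcal E(B\eta,\eta)$ turns this into

$$(\mathbb E\Phi)''=\tfrac34\operatorname{tr}(B^2\,\mathbb ED^2\Phi)+\tfrac14\mathbb E\,D^2\Phi(B\eta,B\eta).\tag{S6}$$

In particular, $\mathbb E\Phi$ is a convex function of $Q$.

Let $*$ denote the maximizer of $\eta$, so that $DZ=G_*$. This gradient jumps by $\phi_{uv}$ across the set $\{\eta(u)=\eta(v)=Z\}$. There are therefore positive measures $\mu_{uv}$ on these sets such that

$$\mathbb E[F\,D^2Z(f,g)]=\langle F\,\mathcal E(f,\phi)\mathcal E(g,\phi)\rangle,\qquad \langle F\rangle:=\sum_{\{u,v\}}\int F(\eta,\phi_{uv})\,d\mu_{uv}.$$

If $F(\eta)$ is locally Lipschitz with gradient of polynomial growth, integration by parts gives

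$$\langle F\,\mathcal E(\phi)\rangle=\mathbb E[F\operatorname{tr}D^2Z]=\mathbb E[FZ-\mathcal E(DF,DZ)].\tag{S7}$$

The choices $F=1$ and $F=Z^2$ yield

$$\langle\mathcal E(\phi)\rangle=m,\qquad \langle Z^2\mathcal E(\phi)\rangle=m^3+O(rm).\tag{S8}$$

**Lemma S2.** *Let $B$ be the operator of $\xi$ or of $\zeta$. For $f\in\mathcal H$,*

$$\mathbb EB^2\le Cr\,\mathrm{Id},\qquad \mathbb E\,\mathcal E(Bf,\phi_{uv})^2\le C\bigl[(\max f-\min f)^2R(u,v)+r(f(u)-f(v))^2\bigr].$$

*Proof.* By (S2) it suffices to treat $\xi$. By Cauchy–Schwarz, the functional $h\mapsto\frac12Q(w\nabla h)$ has squared norm at most $\frac12Q(w^2)$. With an independent copy $\eta'$ of the field, this gives

$$\mathbb E\,\mathcal E(Bf)=\mathbb E\,\mathsf V(\tfrac12\nabla f\nabla\eta)=\tfrac14Q\bigl((\nabla f)^2R\bigr)+2\,\mathbb E\bigl(\tfrac12Q(\bar\eta'\nabla f\nabla\eta)\bigr)^2\le\tfrac52r\,\mathcal E(f).$$

For the second claim, put $a=\frac12\nabla f\nabla\phi_{uv}$ and $g=f-f(v)$. Then $Q(a^2)\le\frac12(\max f-\min f)^2R(u,v)$. The product rule gives

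$$Q(a\bar h)=g(u)h(u)-\tfrac12Q(\bar g\,\nabla\phi_{uv}\nabla h).$$

When $\mathcal E(h)\le1$, the two terms are bounded in absolute value by $|g(u)|\sqrt r$ and $\max|g|\sqrt{R(u,v)}$. ∎

### D. Calculation of the drift

Let $r_{\rm e}$ be the largest value of $R(x,y)$ over pairs with $Q(x,y)>0$. Define

$$J=\bigl\langle Q\bigl((\nabla\phi)^2(\nabla\eta)^2\bigr)\bigr\rangle\ge0.$$

**Proposition S3.** *On $\mathcal Q^\circ$,*

$$LW=-\frac13-\frac{J}{12m^3}+O(rW),\qquad \Gamma m\le Crm^2,\qquad \Gamma W\le CrW^2.$$

*Moreover, $J\le2m^3+Crm$ and $J\le Cm\,r_{\rm e}\log M$.*

Together with (S1), this proves Eq. (4).

*Proof.* **Step 1: a quartic identity.** For $\psi\in\mathcal H$ define

$$I_1=\sum_{x,y}G(x,y)\psi(x)\psi(y)\Delta\psi(x)\Delta\psi(y),\qquad I_2=\sum_x\psi(x)^3\Delta\psi(x),\qquad I_3=Q\bigl((\nabla\psi)^4\bigr).$$

Take $a=\frac12(\nabla\psi)^2$. Then $\sum_yQ(x,y)a(x,y)=\psi(x)\Delta\psi(x)-\frac12\Delta(\psi^2)(x)$. The functional $h\mapsto Q(a\bar h)$ is therefore represented in $\mathcal H$ by

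$$\sum_x\psi(x)\Delta\psi(x)G_x-\tfrac12\psi^2,$$

whose squared norm is $I_1-I_2+\frac14\mathcal E(\psi^2)$.

We have $\nabla(\psi^2)=2\bar\psi\nabla\psi$ and $\nabla(\psi^3)=(3\bar\psi^2+\frac14(\nabla\psi)^2)\nabla\psi$. Since $I_2=\mathcal E(\psi^3,\psi)$, it follows that $\frac14\mathcal E(\psi^2)=\frac13I_2-\frac1{24}I_3$. Consequently

$$\mathbb E_\xi\,\mathcal E(B\psi,\psi)^2=\mathsf V(a)=2I_1-\tfrac43I_2+\tfrac16I_3.\tag{S9}$$

**Step 2: the three Wick terms.** Remove both Laplacian factors from $I_1$ by (S3). Since $\eta(u)=\eta(v)=Z$ on the support of $\mu_{uv}$,

$$\mathbb E[Z\,{:}I_1{:}]=\bigl\langle Z^2R(u,v)-\bigl[G(u,u)^2+G(v,v)^2-2G(u,v)^2\bigr]\bigr\rangle.$$

The expression in square brackets lies between $0$ and $2rR(u,v)$. So (S8) gives $\mathbb E[Z\,{:}I_1{:}]=m^3+O(rm)$.

Next remove the Laplacian factor from $I_2$, and two gradient factors from $I_3$:

$$\mathbb E[Z\,{:}I_2{:}]=\mathbb E[Z^3-3G(*,*)Z]=m^3+O(rm),\tag{S10}$$

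$$\mathbb E[Z\,{:}I_3{:}]=\bigl\langle Q\bigl((\nabla\phi)^2((\nabla\eta)^2-R)\bigr)\bigr\rangle=J+O(rm).$$

Insert these values and (S9) into (S5). The trace term has mean $O(rm)$ by Lemma S2 and (S8). We obtain

$$\tfrac12\mathbb E\,m''[\xi,\xi]=\frac{m^3}{12}+\frac J{48}+O(rm).\tag{S11}$$

**Step 3: passing to $W$.** By (S4), $m'[\xi]=-\frac12\xi(a)$, where now $a=\langle\frac12(\nabla\phi)^2\rangle$. By (S8), $Q(a)=m$. Also $0\le a\le rm/2$, because $(\nabla\phi)^2\le r\mathcal E(\phi)$. Hence (S2) bounds both $\mathbb E(m'[\xi])^2$ and $\Gamma m$ by $Crm^2$. The bound on $\Gamma W$ follows.

The function $W$ is homogeneous of degree one in $Q$. Thus $W''[Q,\cdot]=0$, and $\zeta$ can be replaced by $\xi$ in $LW$. The formula for $LW$ now follows from (S11) and

$$W''=-4m^{-3}m''+12m^{-4}(m')^2.$$

**Step 4: the sharp bound on $J$.** Put $d=Z-\eta\ge0$ and $S_\psi(x,y)=\psi(x)^2+\psi(x)\psi(y)+\psi(y)^2$. Since $d$ is nonnegative,

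$$(\nabla\eta)^2=(\nabla d)^2\le S_d=3Z^2-6Z\bar\eta+S_\eta.$$

Hence $J\le3J_0-6J_1+J_2$, where

$$J_0=\langle Z^2Q((\nabla\phi)^2)\rangle,\qquad J_1=\langle Z\,Q(\bar\eta(\nabla\phi)^2)\rangle,\qquad J_2=\langle Q(S_\eta(\nabla\phi)^2)\rangle.$$

By (S8), $J_0=2m^3+O(rm)$.

For $J_2$, use $Q(S_\psi(\nabla\psi)^2)=2I_2$. Removing the two gradient factors gives $2\mathbb E[Z\,{:}I_2{:}]=J_2+O(rm)$. So $J_2=2m^3+O(rm)$ by (S10).

For $J_1$, use $Q(\bar\psi(\nabla\psi)^2)=\sum_x\psi(x)^2\Delta\psi(x)$. Pair the Wick ordering of each side with $\Phi=Z^2/2$, whose Hessian is $ZD^2Z+G_*\otimes G_*$. Remove the gradient factors on the left and the Laplacian factor on the right:

$$J_1+\mathbb E\,Q\bigl(\bar\eta(\nabla G_*)^2\bigr)=\mathbb E\bigl[Z(Z^2-G(*,*))\bigr].$$

The second term on the left has absolute value at most $2r\,\mathbb E\max|\eta|\le4rm$. Thus $J_1=m^3+O(rm)$.

Altogether, $J\le(6-6+2)m^3+Crm$.

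**Step 5: small edge resistances.** Let $X$ be the maximum of $|\nabla\eta|$ over the support of $Q$. It is $\sqrt{r_{\rm e}}$-Lipschitz, and $\mathbb EX^4\le C(r_{\rm e}\log M)^2$. By (S7),

$$J\le2\langle X^2\mathcal E(\phi)\rangle\le2\,\mathbb E\bigl[X^2Z+2X\sqrt{r_{\rm e}r}\bigr]\le Cm\,r_{\rm e}\log M.\qquad∎$$

## S2. Hitting Times and Bottlenecks

The drift law is useful while $rW$ is small. We now show that $r$ cannot grow quickly while $m$ stays bounded, and that a large $r$ forces an early extinction.

### A. Growth of hitting times

**Lemma S4.** *There are universal constants $c_0>0$ and $A\ge1$ with the following property. Suppose $s\ge2$, $m(Q_0)\le z$ and $r(Q_0)\le z^2/s$. Then, uniformly in such $Q_0$,*

$$\mathbb P\bigl(r(Q_k)\le Az^2/s\ \text{ for all }k\le c_0N/z^2\bigr)\ge1-2^{-s/2}-o_N(1).$$

*Proof.* Let $Y=\max\eta-\min\eta$, $F_s=\mathbb EY^s$ and $y_s=F_s^{1/s}$. Gaussian concentration, together with $\mathbb EY=2m$ and $Y\ge|\eta(u)-\eta(v)|$, gives $y_s\asymp m+\sqrt{sr}$.

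Apply (S6) to $\Phi=Y^s$, for which

$$D^2\Phi=s(s-1)Y^{s-2}DY\otimes DY+sY^{s-1}D^2Y,\qquad \operatorname{tr}\mathbb ED^2\Phi=sF_s.$$

Here $DY=\phi_{uv}$, where $u$ and $v$ are the maximizer and minimizer. The measure $D^2Y$ is a positive combination of terms $\phi_{uv}\otimes\phi_{uv}$, each carried by $\{\eta(u)=\eta(v)\}$. Lemma S2, and then (S7) with $Y$ in place of $Z$, give

$$LF_s\le Cs^2rF_s+Cs\,\mathbb E[Y^{s+1}\operatorname{tr}D^2Y]\le Cs^2rF_s+CsF_{s+2}.$$

By Hölder's inequality, $F_{s+2}\le F_s\,y_{2s}^4/y_s^2\le Cy_s^2F_s$. Therefore

$$LF_s\le Cs\,y_s^2F_s.\tag{S12}$$

Initially $y_s\le C_1z$. Let $\theta$ be the first generation with $y_s>2C_1z$, where $y_s=\infty$ after extinction. Lemma S1, applied to $\tilde F=\min\{F_s,(3C_1z)^s\}$, gives

$$\mathbb E\tilde F(Q_{k\wedge\theta})\le(C_1z)^se^{Csc_0}+o_N(1)\qquad(k\le c_0N/z^2).$$

For small $c_0$, Markov's inequality yields $\mathbb P(\theta\le c_0N/z^2)\le2^{-s/2}+o_N(1)$. Before time $\theta$ we have $sr\le Cy_s^2\le Az^2$. ∎

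### B. The last crossings of a cut

Fix a symmetric set of pairs with $Q$-mass $q\le1/2$. Let $n$ be the number of steps of a stationary trajectory that lie in this set, and put $x=Nq=\mathbb En$.

The inequality of [14] states that $v^{\mathsf T}T^Nv\ge(v^{\mathsf T}Tv)^N$ for a symmetric matrix $T$ and a unit vector $v$, both with nonnegative entries. Take $v=\sqrt p$. Let $T(u,w)=Q(u,w)/\sqrt{p(u)p(w)}$, multiplied by $e^{-\lambda}$ on the chosen set. We get

$$\mathbb Ee^{-\lambda n}\ge\mathbb Ee^{-\lambda b}\quad(\lambda\ge0),\qquad b\sim\mathrm{Bin}(N,q).\tag{S13}$$

The square root is a positive mixture of the functions $y\mapsto1-e^{-\lambda y}$, so $\mathbb E\sqrt n\le\mathbb E\sqrt b$. For $x\ge1$, the second and fourth binomial moments and Cauchy–Schwarz give

$$c\sqrt x\le\mathbb E|b-x|\le2\sqrt x\,\bigl(\mathbb E(\sqrt b-\sqrt x)^2\bigr)^{1/2}.$$

It follows that, for $1\le x\le N/2$,

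$$\mathbb E\sqrt n=\sqrt x-\frac{H}{2\sqrt x},\qquad H:=\mathbb E(\sqrt n-\sqrt x)^2\ge c.\tag{S14}$$

**Lemma S5.** *For fixed $M$ and $t>0$,*

$$\lim_{\Lambda\to\infty}\limsup_{N\to\infty}\ \sup_{r(Q_0)\ge\Lambda}\mathbb P(\tau>tN)=0.$$

*Proof.* A minimizer $h$ with $\mathcal E(h)=1/r$ takes the values $0$ and $1$. Two of its consecutive values therefore differ by at least $1/M$. The pairs that cross the corresponding cut have mass $q_0\le2M^2/\Lambda$.

Let $x_k$ be $N$ times the $Q_k$-mass of these pairs. It is a nonnegative martingale, and it is a positive integer for $1\le k<\tau$. The probability that it ever exceeds $N/2$ is at most $2q_0$.

Until that happens or extinction occurs, (S14) shows that $\sqrt{x_k}$ decreases in mean by at least $c/\sqrt N$ in each generation after the first. Optional stopping gives

$$\mathbb P(\tau>tN)\le2q_0+\frac{1+CN\sqrt{q_0}}{tN}.\qquad∎$$

### C. Extinction from one bottleneck

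**Lemma S6.** *For $t>0$, uniformly in $Q_0\in\mathcal Q^\circ$,*

$$\mathbb P(\tau>tN)\le\frac{C}{\sqrt{t\,r(Q_0)}}+o_N(1).$$

*Proof.* Fix $u\ne v$. Let $\kappa=1/R(u,v)$, and let $h$ be the corresponding minimizer. Put

$$f=h(1-h),\qquad \omega=\frac{Q((\nabla h)^4)}{2\kappa}\in[0,1].$$

Then $\nabla f=(1-2\bar h)\nabla h$, and

$$2\kappa=\mathcal E\bigl((2h-1)^3,h\bigr)=6\mathcal E(f)+Q\bigl((\nabla h)^4\bigr).$$

Thus $\mathcal E(f)=\kappa(1-\omega)/3$. Since $\kappa'[\zeta]=\frac12\zeta((\nabla h)^2)$, the first term in the definition of $\mathsf V$ gives

$$\Gamma\kappa\ge\omega\kappa/2-\kappa^2.$$

Now let $a=\frac12\nabla h\nabla f$. Then $Q(a)=\mathcal E(h,f)=0$ and $Q(a\bar h)=-\frac12\mathcal E(f)$. Hence $\mathbb E\zeta(a)^2=\mathsf V(a)\ge\mathcal E(f)^2/(2\kappa)$.

Use $h-\epsilon\zeta(a)f/\mathcal E(f)$ as a trial function for $Q+\epsilon\zeta$, or $h$ itself if $\mathcal E(f)=0$. Comparing terms of order $\epsilon^2$ gives

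$$L\kappa\le-\frac{\mathcal E(f)}{2\kappa}=-\frac{1-\omega}6.$$

For a pair that attains $r$ we have $\kappa\le1/4$, and so

$$L\sqrt\kappa\le-\frac1{\sqrt\kappa}\Bigl(\frac{1-\omega}{12}+\frac\omega{16}-\frac\kappa8\Bigr)\le-\frac{\sqrt r}{32}.$$

The function $r^{-1/2}$ is the minimum of $\sqrt\kappa$ over all pairs. By Lemma S1, on $\{r\le\Lambda\}$ it decreases in mean by at least $\sqrt r/(32N)-O(N^{-3/2})$ per generation.

Let $\theta$ be the first generation with $r>\Lambda$, $r<1/t$ or $k\ge tN/2$. Optional stopping gives

$$\mathbb E\,r(Q_\theta)^{-1/2}+\frac{\mathbb E\theta}{32N\sqrt t}\le r(Q_0)^{-1/2}+o_N(1).$$

The last two ways of stopping therefore have total probability at most $C(t\,r(Q_0))^{-1/2}+o_N(1)$. In the remaining case, apply Lemma S5 from $Q_\theta$ and let $\Lambda\to\infty$. ∎

## S3. Proof of the First-Extinction Law

Write $W_k=W(Q_k)$ and $r_k=r(Q_k)$.

### A. Universal bounds: Theorem 1

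For the first estimate, apply Lemma S4 with $z^2=c_0\lambda t_{\rm cov}$ and $s=z^2/r_0\ge c\lambda$. By (S1), its hypotheses hold once $\lambda$ exceeds a universal constant. Smaller $\lambda$ are covered by enlarging $C$.

For the second, use Proposition S3 to choose a universal $\delta>0$ such that $LW\le-1/4$ whenever $rW\le\delta$. Let $\theta$ be the first generation with $r_k>1/W_0$, $r_kW_k>\delta$ or $k\ge tN/2$. Lemma S1 gives

$$\mathbb EW_\theta+\frac{\mathbb E\theta}{4N}\le W_0+o_N(1).$$

Hence $\mathbb P(\theta\ge tN/2)\le8W_0/t+o_N(1)$. On the complementary event, $1/r_\theta\le W_0+W_\theta/\delta$. Lemma S6, the strong Markov property and Jensen's inequality now give

$$\mathbb P(\tau>tN)\le C\sqrt{W_0/t}+o_N(1),\tag{S15}$$

uniformly for $Q_0$ in compact subsets of $\mathcal Q^\circ$. Take $t=\lambda/t_{\rm cov}$ and use (S1). ∎

### B. The sharp window: Theorem 2(i)

By (S1), $r_0W_0\to0$ and $t_{\rm cov}W_0\to1$. Below, $o(1)$ and "with high probability" refer to the iterated limit.

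Fix $\varepsilon\in(0,1)$. Let $\theta$ be the first generation with $W_k\notin[\varepsilon W_0,2W_0]$ or $k\ge4NW_0$.

Put $z^2=2/(\varepsilon W_0)$, and divide time into blocks of length $\lfloor c_0N/z^2\rfloor$. Suppose that block $i\geq0$ starts before $\theta$, with $r\le A^ir_0$. Then $m\le z$ at its start. Lemma S4 with $s=z^2/(A^ir_0)\to\infty$ shows that, with high probability, $r\le A^{i+1}r_0$ throughout the block.

At most $C/\varepsilon$ blocks start before $\theta$. So there is a constant $A_\varepsilon$ such that, with high probability,

$$r_k\le A_\varepsilon r_0\quad\text{for all }k\le\theta.\tag{S16}$$

On this event $\tau>\theta$. Redefine $\theta$ so that it also stops at the first violation of (S16). This changes it only with vanishing probability.

By Lemma S1 and the bound on $\Gamma W$, the martingale part of $W_{k\wedge\theta}$ has variance at most $CA_\varepsilon r_0W_0^3+o_N(1)=o(W_0^2)$. Doob's inequality gives, with high probability,

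$$W_\theta=W_0+\frac1N\sum_{k<\theta}LW(Q_k)+o(W_0).\tag{S17}$$

By Proposition S3, every summand lies in $[-\frac12-o(1),-\frac13+o(1)]$. Thus $W_\theta<2W_0$. Since $W_\theta\ge0$, also $\theta\le(3+o(1))NW_0$. The process must therefore have stopped because $W_\theta<\varepsilon W_0$, and (S17) gives

$$2(1-\varepsilon)-o(1)\le\frac{\theta}{NW_0}\le3+o(1).\tag{S18}$$

Finally, apply (S15) from $Q_\theta$:

$$\mathbb P\bigl(\tau-\theta>\sqrt\varepsilon\,NW_0\bigr)\le C\varepsilon^{1/4}+o(1).\tag{S19}$$

Letting $\varepsilon\to0$ proves the claim. ∎

### C. The constant 2: Theorem 2(ii)

Let the star have center $o$ and $\ell$ leaves, and put $w_i=2Q(o,i)$. A trajectory draws about $N/2$ independent leaves, so

$$L=\sum_{i,j}(w_i\delta_{ij}-w_iw_j)\partial_i\partial_j.$$

We use the mean first-extinction time of [1,3],

$$T(w)=\int_0^\infty S(t,w)\,dt,\qquad S(t,w)=\prod_i\bigl(1-e^{-w_i/t}\bigr).$$

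The function $T$ is homogeneous of degree one, and $\sum_iw_i\partial_i^2S=\partial_tS$. Hence $LT=-1$.

At the uniform starting point, $T\sim1/(\ell\log\ell)$. Also $t_{\rm cov}\sim2\ell\log\ell$, so $T\sim2W_0$. Lemma S1 therefore gives $\mathbb E\theta\le(2+o(1))NW_0$.

Combining this with the lower bound in (S18), we get

$$\mathbb P\bigl(\theta>(2+\sqrt\varepsilon)NW_0\bigr)\le2\sqrt\varepsilon+o(1).$$

Now use (S19) and let $\varepsilon\to0$. ∎

### D. The constant 3: Theorem 2(iii)

Matthews' bound $t_{\rm cov}\le t_{\rm hit}(1+\log M)$ [12] shows that $M\to\infty$. For a constant $\beta>1$, stop additionally when some edge weight falls below $1/\beta$ times its initial value.

Let $q$ be the mass of one edge, counted in both directions. Before stopping, and far enough along the sequence, $1/q\le\beta/Q_{\min}\le r_0$. Then (S2) gives $\Gamma q\le CA_\varepsilon r_0q^2$. With $s=\log M$, it follows that

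$$L(q^{-s})\le CA_\varepsilon s^2r_0\,q^{-s}.$$

Truncate and apply Markov's inequality as in Lemma S4. The probability that this edge causes the stop is at most

$$\beta^{-s}\exp\bigl(CA_\varepsilon s^2r_0W_0\bigr)+o_N(1).$$

By hypothesis $s\,r_0W_0$ is bounded, so a large constant $\beta$ makes the first term at most $M^{-3}$. A union bound over the edges shows that the additional stop has vanishing probability.

Before stopping, $r_{\rm e}\le\beta/Q_{\min}$. Proposition S3 gives

$$\frac{J}{m^3}\le C\beta\,\frac{r_0W_0\log M}{r_0Q_{\min}}\longrightarrow0.$$

Every summand in (S17) is now $-\frac13+o(1)$. The lower bound in (S18) improves to $3(1-\varepsilon)-o(1)$, which proves the claim. ∎

## S4. The Unconstrained Learner

### A. Comparison of the noise: Theorem 3(i)

Let $\hat Q$ be the stationary pair law of the current chain, and let $Q$ be its symmetrization. All network quantities refer to $Q$. The chain is irreducible exactly when $Q\in\mathcal Q^\circ$. We first extend Lemma S1, uniformly over the compact set of $\hat Q$ with $Q\in K$.

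The empirical measure $\tilde Q=n(\cdot,\cdot)/N$ has mean $\hat Q$. The martingale argument of Lemma S1 gives $\mathbb E|\tilde Q-\hat Q|^4=O(N^{-2})$.

The next pair law is $\Psi(\tilde Q)$, where $\Psi$ normalizes rows and then takes the stationary pair law. This map is smooth near $\hat Q$. It fixes every nearby matrix of mass one whose two marginals agree.

Put $\gamma=\delta_{(o,X_N)}-\delta_{(o,X_0)}$. The marginals of $\tilde Q-\gamma/N$ agree, and $\mathbb E\gamma=0$. Outside an event of probability $O(N^{-2})$, we therefore have

$$\Psi(\tilde Q)=\tilde Q+\frac{(\Psi'(\hat Q)-\mathrm{Id})\gamma}N+O\bigl(N^{-1}|\tilde Q-\hat Q|+N^{-2}\bigr).$$

Thus $\Psi(\tilde Q)$ has the mean and covariance of $\tilde Q$, up to $O(N^{-3/2})$. Lemma S1 then holds with operators $\hat L,\hat\Gamma$ built from the limiting covariance of the symmetrized counts.

That covariance is at most the covariance of $\zeta$. This is a version for pair counts of the known fact that symmetrization increases asymptotic variance [15]. To prove it, take a symmetric $a$ with $Q(a)=0$, and choose $g$ such that

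$$\sum_y\hat Q(x,y)(a+\nabla g)(x,y)=0\quad\text{for all }x.$$

Multiply by $g(x)=\bar g-\frac12\nabla g$ and sum over $x$. Stationarity gives $\hat Q(\bar g\nabla g)=0$, so $\hat Q(a\nabla g)=2Q(a\bar g)-2\mathcal E(g)$. The limiting variance is therefore

$$\hat Q\bigl((a+\nabla g)^2\bigr)=Q(a^2)+4Q(a\bar g)-2\mathcal E(g)\le\mathsf V(a).$$

Hence $\hat\Gamma F\le\Gamma F$ for all smooth $F(Q)$, and $0\le\hat LF\le LF$ when $F$ is convex.

By (S6), $F_s$ and $m$ are convex. So (S12) and Lemma S4 remain valid, which gives the first estimate of Theorem 1 and also (S16). Moreover, $\hat LW=-4m^{-3}\hat Lm+6m^{-4}\hat\Gamma m$ satisfies

$$-\tfrac12-CrW\le\hat LW\le CrW.$$

Now (S17), with $\hat L$ in place of $L$, excludes an exit through $2W_0$. It also gives $\hat\tau>\theta\ge(2(1-\varepsilon)-o(1))NW_0$ with high probability. ∎

### B. Trees: Theorem 3(ii)

Every irreducible chain on a tree is reversible, so $\hat Q=Q$, $\hat L=L$ and $\hat\Gamma=\Gamma$. The only argument above that uses more about the update than Lemma S1 is Lemma S5. It remains to prove that lemma for $\hat\tau$. Constants $C_M$ depend only on $M$.

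Let $q_e$ be the mass of edge $e$ in both directions, and put $x=N\min_eq_e$. Then $x\le N/2$ and $x\le2MN/r$. Orient each edge as $e=(u,v)$, and set

$$n_e=n(u,v)+n(v,u),\qquad b_e=\frac{n(u,v)-n(v,u)}{n_e},\qquad \underline n=\min_en_e.$$

If the fitted chain is irreducible, then $|b_e|\le\min\{1/3,1/\underline n\}$.

Its stationary pair law has the form $w(u)n(u,v)$, where $w(v)/w(u)=(1+b_e)/(1-b_e)$. Therefore $Nq'_e/n_e$ is a product of at most $2M$ factors $(1\pm b_f)^{\pm1}$, divided by a convex combination of such products. As a function of $b$, it equals one at $b=0$ and has second derivatives bounded by $C_M$.

Reversing the trajectory preserves its law, the counts $n_e$ and irreducibility, and it changes the sign of $b$. The first-order terms cancel, leaving

$$\mathbb E\bigl[Nq'_e\,\mathbf 1_{\rm irreducible}\mid(n_f)\bigr]\le n_e\bigl(1+C_M/\underline n^2\bigr)\qquad(\underline n\ge1).$$

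Set $x'=0$ on extinction. Apply this bound to an edge that attains $\underline n$. By Jensen's inequality, the conditional mean of $\sqrt{x'}$ is at most $\sqrt{\underline n}+C_M\underline n^{-3/2}$. This function of $\underline n$ is unbounded and eventually increasing. So if $n\ge\underline n$ is the count of an edge that attains the current minimum $x$, then

$$\mathbb E\sqrt{x'}\le\mathbb E\sqrt n+C_M\,\mathbb E(1+n)^{-3/2}.$$

With $H$ as in (S14), we have $\mathbb P(n<x/4)\le4H/x$. The last expectation is thus at most $8x^{-3/2}+4H/x$. By (S14), there is a threshold $x_M$ such that

$$\mathbb E\sqrt{x'}\le\sqrt x-c/\sqrt x\qquad(x\ge x_M).$$

For $x<x_M$ we have $\mathbb E\sqrt{x'}\le C_M$. In that range, (S13) shows that extinction occurs in the next generation with probability at least $(1-x/N)^N\ge e^{-2x_M}$.

Choose $D_M$ large. Then $(\sqrt{x_k}+D_M)\mathbf 1_{\{k<\hat\tau\}}$ decreases in mean by at least $c/\sqrt N$ in every generation before $\hat\tau$. Optional stopping gives

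$$\mathbb E\hat\tau\le CN\sqrt{M/r_0}+CD_M\sqrt N.$$

Markov's inequality now gives Lemma S5 for $\hat\tau$. ∎
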